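\documentclass[12pt]{article}
\usepackage[a4paper,margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\ps}{\mathsf{p}}
\newcommand{\D}{\mathsf{D}}
\newcommand{\V}{\mathsf{V}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\jj}{\mathrm{j}}
\DeclareMathOperator{\tr}{Tr}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\allowdisplaybreaks

\begin{document}
\title{Tradeoffs Between the Mean and the Variance of Sampling Distortion for Gaussian Periodic Signals}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle
\vspace{-1.5cm}

\begin{abstract}
This paper studies how much the variance of the reconstruction distortion can suffer when sampling times are chosen to minimize its mean, a concern raised by Mohammadi and Marvasti. The signal is Gaussian and periodic with $N$ known harmonics of equal power, and $M$ noisy samples are taken, with repetition allowed. We first show that the variance of a mean-optimal design is at most $1+6\Gamma$ times the minimum variance, where $\Gamma=M/(M-2N+2)$ for $M\ge 2N$ and $\Gamma=\sqrt{M/(2N-M)}$ for $M<2N$. In discrete time, with $M$ twice a prime, suitable harmonics and noise levels attain this bound up to an absolute constant. In particular, the variance can be of order $N$ times its minimum at $M=2N$, even for all designs whose mean is within a fixed factor $\gamma<2$ of the optimum. Two results are given for continuous time and $M=2N$. For the harmonics $1,\dots,N$ and $SNR/\sqrt N\to\infty$, the factor lost in variance tends to exactly $3/2$. For suitable sparse signals and noise levels, it is at least of order $N^{1/3}(\log N)^{-2/3}$. The exact worst-case order in continuous time is left open.
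\end{abstract}

\section{Introduction}
Bayesian sampling theory grades a set of sampling times by the expected reconstruction error. A receiver, however, sees a single realization of the signal and the noise. The expected error describes its experience only if the error is concentrated.

For this reason Mohammadi and Marvasti \cite{MM} asked for the minimum of both the mean and the variance of the distortion of a Gaussian periodic signal. They found both minima at low and at high sampling rates. In every case they solved, one set of sampling times attains the two together. They warned that minimizing the mean might raise the variance in other cases, but gave no instance. We show that this does happen, and we bound the size of the effect from both sides.

\textbf{System Model:} The signal has $N$ known harmonics, whose $2N$ Fourier coefficients are independent and distributed as $\mathcal N(0,\ps)$. It passes through a passive filter and is sampled $M$ times in white Gaussian noise of variance $\sigma^2$. The harmonics may be consecutive, as in the main model of \cite{MM}, or arbitrary, as in its extension to sparse signals. Time may be continuous or discrete. Let $\D$ and $\V$ be the mean and the variance of the distortion, and $\D_{\min}$ and $\V_{\min}$ their minima over all designs. We study the \emph{variance penalty}
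\begin{equation}\label{eq:rho}
\rho=\max\{\V/\V_{\min}:\ \text{the design has }\D=\D_{\min}\}.
\end{equation}

\textbf{Overview of Main Results:} Put
\begin{equation}\label{eq:Gamma}
s=\frac{M\ps}{2\sigma^2},\qquad
\Gamma=\begin{cases} M/(M-2N+2),& M\ge 2N,\\[2pt] \sqrt{M/(2N-M)},& M<2N.\end{cases}
\end{equation}
At the \emph{critical rate} $M=2N$, the parameter $s$ equals $SNR=N\ps/\sigma^2$.
\begin{itemize}
\item The penalty never exceeds $1+\min(2s,6\Gamma)$ (Theorem \ref{thm:upper}). It can therefore be large only at high SNR and near the critical rate.
\item In continuous time with harmonics $1,\dots,N$, $M=2N$ and $SNR/\sqrt N\to\infty$, the penalty tends to $3/2$ (Theorem \ref{thm:basic}). Thus simultaneous optimality already fails in the main model of \cite{MM}.
\item In continuous time with $M=2N$, there are sparse signals and noise levels with $\rho\ge cN^{1/3}(\log N)^{-2/3}$ (Theorem \ref{thm:sparse}).
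\item In discrete time with $M$ twice a prime, the worst penalty over all sets of $N$ harmonics and all noise levels has exact order $1+\Gamma$ (Theorem \ref{thm:discrete} and Corollary \ref{cor}).
\end{itemize}
The lower bounds hold for every mean-optimal design, so they do not depend on how ties are broken in \eqref{eq:rho}.

\textbf{Proof technique:} The upper bound comes from exchanging one sampling time for a random one. For the lower bounds we show that every design with nearly optimal mean observes a few signal components very poorly. For consecutive harmonics this follows from an identity at the zeros of a trigonometric polynomial. For sparse signals we choose harmonics that force the samples to stay close to one uniform grid.

\textbf{Related works:} In the language of experimental design, $\D$ and $\V$ are Bayesian versions of Kiefer's criteria $\Phi_1$ and $\Phi_2$ \cite{Kiefer,Puk}. It is classical that different criteria can select different designs in a general regression model. For our signals, however, the uniform measure on a period optimizes both criteria. Any conflict is caused by the restriction to $M$ samples, and we know of no earlier example or sharp bound for it. The exchange formula we use is due to Fedorov \cite{Fedorov}. The idea of averaging it over the candidate points appears in the analysis of local search by Madan, Singh, Tantipongpipat and Xie \cite{MSTX}, who bound the criterion being optimized.

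Sampling on two interleaved grids, which supplies our comparison designs, goes back to Kohlenberg \cite{Kohl}. The closest recent work is that of Huang \cite{Huang} on two equal frequency bands. It shows that an arbitrarily small gap between the bands raises the best ratio of frame bounds at critical density from one to three, while an optimized determinant varies continuously. In Theorem \ref{thm:basic}, the missing constant term is such a gap. Bartel \cite{Bartel} determines the order of the worst-case number of weighted samples needed for prescribed frame bounds. These results concern the optimal value of a criterion, whereas we need to control a second criterion at every minimizer of the first.

\textbf{Organization of the Paper:} Section \ref{sec:def} fixes the model and Section \ref{sec:overview} describes the ideas. Section \ref{sec:main} contains the upper bound and the result for consecutive harmonics. Section \ref{sec:ext} treats sparse and discrete signals. The theorems are proved in Appendix \ref{app}.

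\begin{table}[t]
\centering\footnotesize
\begin{tabular}{|c|l|}
\hline
Notation & Description\\ \hline
$\cL$, $N$ & Set of harmonics (the support) and its size\\ \hline
$M$, $T$ & Number of samples and signal period\\ \hline
$s$, $\epsilon$ & $s=M\ps/(2\sigma^2)$ and $\epsilon=1/s$\\ \hline
$\rho$, $\Gamma$ & Variance penalty \eqref{eq:rho} and rate parameter \eqref{eq:Gamma}\\ \hline
$G$, $F_k$ & Normalized information matrix and $F_k=\tr(G+\epsilon I)^{-k}$\\ \hline
$e(x)$, $|x|_m$ & $e^{2\pi\jj x}$, and the distance from $x$ to $m\mathbb Z$\\ \hline
$\dagger$, $\|\cdot\|$, $\|\cdot\|_F$ & Adjoint, Euclidean or operator norm, Frobenius norm\\ \hline
$c$, $C$ & Positive absolute constants that may change between lines\\ \hline
\end{tabular}
\caption{Notation used in the paper.}
\end{table}

\section{Problem Definition}\label{sec:def}
Let $\cL$ be a set of $N$ positive integers and let $\omega_0=2\pi/T$. The signal is
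\[
S(t)=\sum_{\ell\in\cL}\big[A_\ell\cos(\ell\omega_0t)+B_\ell\sin(\ell\omega_0t)\big],
\]
with independent $\mathcal N(0,\ps)$ coefficients. A \emph{design} consists of a real LTI filter with $|H(\ell\omega_0)|\le1$ and of times $t_1,\dots,t_M\in[0,T)$, which need not be distinct. The filtered signal is observed at these times with independent $\mathcal N(0,\sigma^2)$ errors, where $\sigma>0$.

The reconstruction $\hat S$ is the conditional mean. This estimator minimizes both the mean and the variance of the distortion \cite[Appendix A]{MM}. We set
\[
\D=\mathbb E\Big\{\frac1T\int_0^T|S-\hat S|^2dt\Big\},\qquad
\V=\mathsf{Var}\Big\{\frac1T\int_0^T|S-\hat S|^2dt\Big\}.
\]
In \emph{discrete time}, $T$ and all $t_i$ are integers, $\max\cL<T/2$, and the integral is replaced by a sum over one period. In both settings the minima $\D_{\min}$ and $\V_{\min}$ exist by compactness.

\section{Overview of Proof Techniques}\label{sec:overview}
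The filter can be ignored (Appendix \ref{app:matrix}). A design is then summarized by a positive semidefinite matrix $G$ whose $2N$ eigenvalues $\lambda_k$ have average one, and
\begin{equation}\label{eq:DV}
\D=\frac{\sigma^2}{M}F_1,\qquad \V=\frac{2\sigma^4}{M^2}F_2,\qquad
F_1=\sum_k\frac1{\lambda_k+\epsilon},\qquad F_2=\sum_k\frac1{(\lambda_k+\epsilon)^2}.
\end{equation}
Suppose that most eigenvalues are near one, and that a single term of $F_1$ has size $x$. This term is negligible in the mean when $x\ll N$, but it dominates the variance when $x\gg\sqrt N$. We show that mean-optimal designs contain such terms.

\emph{Consecutive harmonics:} The $2N$ sampling times are the zeros of a real trigonometric polynomial of degree $N$ and unit norm. Let $\eta$ be the square of its mean value. We prove that $F_1-2N\ge 1/\eta+N\eta$ for nearly optimal designs, up to lower order terms. The term $1/\eta$ comes from a single eigenvalue. Minimizing the mean forces $1/\eta\approx\sqrt N$, which raises $F_2$ from about $2N$ to about $3N$.

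\emph{Sparse harmonics:} We start from a support for which every shift of a uniform grid gives an orthonormal basis, while different shifts give weakly correlated bases. A sample that leaves the grid used by the others is then almost a linear combination of them, and this is expensive for the mean. Next we change a few harmonics so that they alias with others on the grid. It is cheaper for the mean to leave these components poorly observed than to leave the grid. A different design observes all components well and has a much smaller variance.

\section{Main Results}\label{sec:main}
\subsection{Upper bound on the variance penalty}\label{sec:upper}
\begin{theorem}\label{thm:upper}
For every support, noise level and $M\ge1$, in continuous or discrete time,
\begin{equation}\label{eq:upper}
\rho\le 1+\frac{2\min(M,2N)}{|M-2N|+M/s}.
\end{equation}
Moreover $\rho\le 2N$, and $\rho\le1+\sqrt{M/(2N-M)}$ if $M<2N$. Consequently
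\[
\rho\le 1+\min(2s,\,6\Gamma).
\]
\end{theorem}
The proof is in Appendix \ref{app:upper}. As an example, at twice the critical rate a mean-optimal design has at most three times the minimum variance, for any support and any noise level.

\subsection{Mean and variance tradeoff for a bandlimited signal at $M=2N$}\label{sec:basic}
Take $\cL=\{1,\dots,N\}$. For every $M>2N$, uniform sampling minimizes both $\D$ and $\V$ \cite[Theorem 4]{MM}. The next theorem shows that simultaneous optimality does not extend to one sample fewer.

\begin{theorem}\label{thm:basic}
Consider continuous time, $\cL=\{1,\dots,N\}$ and $M=2N$. Let $N\to\infty$ with $SNR/\sqrt N\to\infty$. Then
\[
\D_{\min}=\sigma^2\Big(1+\frac{1+o(1)}{\sqrt N}\Big),\qquad \V_{\min}=(1+o(1))\frac{\sigma^4}{N},
\]
and every design with $\D=\D_{\min}$ satisfies
\[
\V=\Big(\frac32+o(1)\Big)\V_{\min}.
\]
\end{theorem}
The proof is in Appendix \ref{app:basic}. Both lower bounds of \cite{MM} on $\D_{\min}$ equal $\sigma^2/(1+1/SNR)$ in this case, so the theorem also gives the leading term by which they can be improved.

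Here the conflict is cheap to resolve. The proof contains a design with $\V=(1+o(1))\V_{\min}$ and $\D=(1+O(N^{-1/3}))\D_{\min}$. Section \ref{sec:discrete} gives discrete signals for which no such compromise exists.

\section{Extensions}\label{sec:ext}
\subsection{Sparse Signals}\label{sec:sparse}
When the harmonics need not be consecutive, the penalty is unbounded.
\begin{theorem}\label{thm:sparse}
Consider continuous time and $M=2N$. For all large $N$ there are a set $\cL$ of $N$ harmonics below $N^{7/6}$, and a noise level with $SNR$ of order $N^{2/3}(\log N)^{-1/3}$, such that every design with $\D\le\D_{\min}+\ps/2$ satisfies
\[
\V\ge c\,\frac{N^{1/3}}{(\log N)^{2/3}}\,\V_{\min}.
\]
\end{theorem}
The proof is in Appendix \ref{app:sparse}. This does not match the upper bound $2N$, and we do not know the correct exponent in continuous time.

\subsection{Discrete Signals}\label{sec:discrete}
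In discrete time an explicit support, defined by a quadratic character, matches Theorem \ref{thm:upper}.
\begin{theorem}\label{thm:discrete}
Let $1\le\gamma<2$ and $\delta=(2-\gamma)/10$. Let $q$ be a prime that is large enough in terms of $\gamma$, and put $M=2q$ and $T=8q$. Suppose that $N$ and the noise level satisfy $1\le s\le\delta\Gamma$. Then there is a set of $N$ harmonics such that every discrete-time design with $\D\le\gamma\D_{\min}$ satisfies
\[
\V\ge\frac{\delta^3s}{3200}\,\V_{\min}.
\]
\end{theorem}
The proof is in Appendix \ref{app:discrete}, and the constants are not optimized. At $M=2N$ we may take $s=\delta N$. A design must then either exceed the optimal mean by the factor $\gamma$, which can be almost $3$~dB, or exceed the optimal variance by a factor of order $N$.

\begin{corollary}\label{cor}
Let $M$ be twice a prime and let $N\ge1$. The supremum of $\rho$ over all discrete-time signals with $N$ harmonics of equal power, and over all noise levels, lies between $c(1+\Gamma)$ and $1+6\Gamma$.
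\end{corollary}
\begin{proof}
The upper bound is Theorem \ref{thm:upper}. If $\Gamma$ exceeds a large constant, then so does $M\ge\Gamma$, and we apply Theorem \ref{thm:discrete} with $\gamma=1$ and $s=\Gamma/10$. Otherwise $\rho\ge1$ is enough.
\end{proof}
The two sides of the critical rate thus behave differently. For these $M$, the worst penalty has order $N$ at $M=2N$ and $M=2N+2$, but only order $\sqrt N$ at $M=2N-2$.

\appendix
\section*{Appendix}
\section{Proofs}\label{app}
\subsection{Matrix Formulation}\label{app:matrix}
Let $Q$ be the $M\times2N$ matrix whose $i$th row lists $\cos(\ell\omega_0t_i)$ and $\sin(\ell\omega_0t_i)$ for $\ell\in\cL$. As in \cite[Appendix B.1]{MM}, the filter acts on the coefficients through a matrix $L$ with $LL^\dagger\le I$. The coefficient error is a centered Gaussian vector with covariance
\[
C_e=\ps\sigma^2(\ps L^\dagger Q^\dagger QL+\sigma^2I)^{-1}.
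\]
The distortion is half its squared norm. Hence $\D=\frac12\tr C_e$ and $\V=\frac12\tr C_e^2$.\footnote{The expression for $\V$ in \cite{MM} is twice this one. Ratios of variances are unaffected.}

Since $QLL^\dagger Q^\dagger\le QQ^\dagger$, removing the filter cannot increase any ordered eigenvalue of $C_e$ (compare \cite[Theorem 2]{MM}). It therefore increases neither $\D$ nor $\V$. If it preserves $\D$, it preserves all eigenvalues and hence $\V$. So it suffices to prove our theorems for $L=I$.

Put $G=\frac2MQ^\dagger Q$, which gives \eqref{eq:DV}. In the basis of complex exponentials, $G$ is the matrix of the form $f\mapsto\frac1M\sum_i|f(t_i)|^2$ on polynomials with frequencies in $\pm\cL$. In this basis it has unit diagonal. We write $F_{1,\min}$ and $F_{2,\min}$ for the minima over designs.

If $A$ is a positive definite $m\times m$ matrix with trace $m$ and eigenvalues $a_k$, then
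\begin{equation}\label{eq:excess}
\tr A^{-1}-m=\sum_k\frac{(1-a_k)^2}{a_k}.
\end{equation}

\subsection{Proof of Theorem \ref{thm:upper} (Section \ref{sec:upper})}\label{app:upper}
Let $n=2N$ and fix a mean-optimal design. Write $G=\sum_iy_iy_i^\dagger$, where the $y_i$ are the rows of $Q$ scaled by $\sqrt{2/M}$, and put $\Sigma=(G+\epsilon I)^{-1}$. Replace one vector $y=y_i$ by the vector $x$ of any other time. By the Woodbury identity, $F_1$ changes by
\[
\frac{(1+x^\dagger\Sigma x)\,y^\dagger\Sigma^2y-(1-y^\dagger\Sigma y)\,x^\dagger\Sigma^2x-2(x^\dagger\Sigma y)(x^\dagger\Sigma^2y)}
{(1+x^\dagger\Sigma x)(1-y^\dagger\Sigma y)+(x^\dagger\Sigma y)^2}.
\]
The denominator is positive because $y^\dagger\Sigma y<1$. Optimality therefore makes the numerator nonnegative.

For a uniformly random time, continuous or discrete, $\mathbb E\,xx^\dagger=I/M$. The last term of the numerator has mean $-2y^\dagger\Sigma^3y/M\le0$, so
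\[
(M+F_1)\,y^\dagger\Sigma^2y\ge(1-y^\dagger\Sigma y)F_2.
\]
Sum this over the samples, using $\tr\Sigma G=n-\epsilon F_1$ and $\tr\Sigma^2G=F_1-\epsilon F_2$. The result is
\[
(M-n+\epsilon M+2\epsilon F_1)F_2\le F_1(M+F_1).
\]
Since $G$ has rank at most $M$, we have $\epsilon F_1\ge\max(n-M,0)$. Convexity gives $F_1\ge n/(1+\epsilon)$. Cauchy--Schwarz and the minimality of $F_1$ give $F_{2,\min}\ge F_1^2/n$. Therefore
\[
\frac{F_2}{F_{2,\min}}\le\frac{nF_2}{F_1^2}\le\frac{nM/F_1+n}{|M-n|+\epsilon M}\le\frac{M+n+\epsilon M}{|M-n|+\epsilon M},
\]
which is \eqref{eq:upper}. The first inequality and $F_2\le F_1^2$ also give $\rho\le n$.

Now let $a=n-M>0$. In every design, $a$ eigenvalues of $\Sigma$ equal $s$ and none is larger. So $F_{2,\min}\ge as^2$, and a variance-optimal design shows that $F_{1,\min}\le as+\sqrt{MF_{2,\min}}$. For the mean-optimal design we obtain
\[
F_2\le sF_{1,\min}\le as^2+s\sqrt{MF_{2,\min}}\le\big(1+\sqrt{M/a}\big)F_{2,\min}.
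\]
The last claim of the theorem follows, since $2N=2\Gamma$ if $M=2N$, and $4N/(M-2N)\le6\Gamma$ if $M>2N$.\qed

\subsection{Proof of Theorem \ref{thm:basic} (Section \ref{sec:basic})}\label{app:basic}
Let $n=2N=M$ and $\theta_i=\omega_0t_i$. By assumption, $\epsilon=o(N^{-1/2})$. Integrals and norms of functions refer to the uniform probability measure on the circle.

\begin{lemma}\label{lem:zeros}
Let $P=\sum_{|k|\le N}P_ke^{\jj k\theta}$ be a nonzero real trigonometric polynomial with $n=2N$ distinct zeros $\theta_1,\dots,\theta_n$ in a period. Put $\phi=\sum_{k=1}^NP_ke^{\jj k\theta}$. Then
\[
\sum_{i=1}^n|\phi(\theta_i)|^2=\sum_{|k|\le N}|k||P_k|^2.
\]
\end{lemma}
\begin{proof}
The conjugate function $\tilde P=2\operatorname{Im}\phi$ is given by $\tilde P(\theta)=\mathrm{p.v.}\!\int P(x)\cot\frac{\theta-x}2$. At $\theta=\theta_i$ the integrand is bounded. Since $P$ is a multiple of $\prod_i\sin\frac{x-\theta_i}2$, we have $\sum_i\cot\frac{x-\theta_i}2=2P'(x)/P(x)$. The identity $\cot a\cot b=-1+(\cot b-\cot a)\cot(a-b)$ now gives
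\begin{align*}
\sum_i\tilde P(\theta_i)^2&=-nP_0^2+2\iint\big(P(x)P'(y)-P'(x)P(y)\big)\cot\frac{x-y}2\\
&=-nP_0^2+4\int P\,\widetilde{P'}=-nP_0^2+4\sum_k|k||P_k|^2.
\end{align*}
Finally $2\operatorname{Re}\phi(\theta_i)=-P_0$, so $4|\phi(\theta_i)|^2=P_0^2+\tilde P(\theta_i)^2$.
\end{proof}

\emph{Two comparison designs.} Sample at $\theta=2\pi m/N$ and $\theta=(2\pi m+\pi+2\alpha)/N$ for $0\le m<N$, and put $y=\sin\alpha$. Then $G$ splits into $2\times2$ blocks, indexed by the frequency pairs $\{k,k-N\}$ for $1\le k<N$ and by $\{N,-N\}$. The off-diagonal entries have moduli $|\sin\alpha|$ and $|\cos2\alpha|$, respectively. So the eigenvalues are $1\pm y$, each $N-1$ times, together with $2y^2$ and $2-2y^2$.

The choice $2y^2=N^{-1/2}$ gives
\begin{equation}\label{eq:F1up}
F_{1,\min}\le n+2\sqrt N+O(1).
\end{equation}
The choice $2y^2=N^{-1/3}$ gives $F_1,F_2\le n+O(N^{2/3})$. Since $F_2\ge n/(1+\epsilon)^2$ for every design, $F_{2,\min}=(2+o(1))N$.

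\emph{Removing $\epsilon$.} From now on fix a mean-optimal design. Apply \eqref{eq:excess} to $A=(G+\epsilon I)/(1+\epsilon)$. By \eqref{eq:F1up}, $\sum_k(1-a_k)^2/a_k=O(\sqrt N)$. Hence $\max_k1/a_k=O(\sqrt N)$, and so $\sum_k(1/a_k-1)^2=O(N)$ and $F_2=O(N)$. It also follows that $G$ is invertible and that $\epsilon=o(\lambda_k)$ uniformly in $k$. Therefore
\begin{equation}\label{eq:noeps}
\tr G^{-2}=(1+o(1))F_2,\qquad 0\le\tr G^{-1}-F_1\le\epsilon\tr G^{-2}=o(\sqrt N).
\end{equation}

\emph{Restoring the constant term.} Let $\mathcal P$ be the space of complex trigonometric polynomials of degree at most $N$. Define $E:\mathcal P\to\mathbb C^n$ by $Ef=n^{-1/2}(f(\theta_i))_i$. Let $u=E1$, which is a unit vector, and put
\[
B_+=EE^\dagger,\qquad B=B_+-uu^\dagger.
\]
The matrix $B$ has the same eigenvalues as $G$. Thus $E$ is onto and the $\theta_i$ are distinct. The kernel of $E$ is spanned by a real multiple $P$ of $\prod_i\sin\frac{\theta-\theta_i}2$, which we normalize by $\|P\|=1$. Put $\eta=P_0^2$, which is positive because $G$ is invertible.

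The operator $E^\dagger B_+^{-1}E$ is the orthogonal projection onto $P^\perp$, so $u^\dagger B_+^{-1}u=1-\eta$. With $w=B_+^{-1}u$, the Sherman--Morrison formula gives
\begin{equation}\label{eq:SM}
B^{-1}=B_+^{-1}+\frac{ww^\dagger}{\eta},\qquad \beta:=\frac{\|w\|^2}{\eta}\ge\frac{(1-\eta)^2}{\eta}\ge\frac1\eta-2.
\end{equation}

\emph{A lower bound on $\tr B_+^{-1}$.} With $\phi$ as in Lemma \ref{lem:zeros}, define a linear operator $W$ on $\mathcal P$ by $W1=0$ and
\[
We^{-\jj k\theta}=e^{-\jj k\theta}(1+P_0\phi),\qquad We^{\jj k\theta}=e^{\jj k\theta}(1+P_0\bar\phi),\qquad 1\le k\le N.
\]
Then $\tr W=n$. Also $\|W\|\le1+2\sqrt{N\eta}$, because $\sup|\phi|\le\sqrt N$. Lemma \ref{lem:zeros} gives $\frac1n\sum_i|\phi(\theta_i)|^2\le\frac12$, and $2\operatorname{Re}\phi(\theta_i)=-P_0$. Hence
\[
\|EW\|_F^2=\sum_i|1+P_0\phi(\theta_i)|^2\le n\Big(1-\eta+\frac\eta2\Big)=n-N\eta.
\]
Put $Y=\|B_+^{-1}E-EW\|_F$. Expanding the square,
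\[
Y^2=\tr B_+^{-1}-2\operatorname{Re}\big(\tr W-\langle WP,P\rangle\big)+\|EW\|_F^2\le\tr B_+^{-1}-n-N\eta+2\|W\|.
\]
Together with \eqref{eq:SM}, this yields
\begin{equation}\label{eq:key}
\tr G^{-1}-n\ge\beta+N\eta+Y^2-4\sqrt{N\eta}-2.
\end{equation}
By \eqref{eq:F1up} and \eqref{eq:noeps}, the left side is at most $(2+o(1))\sqrt N$. So $N\eta=O(\sqrt N)$ and $\|W\|=O(N^{1/4})$. On the other hand, $\beta+N\eta\ge1/\eta+N\eta-2\ge2\sqrt N-2$. Comparing these bounds gives
\[
\eta\sqrt N\to1,\qquad \beta=(1+o(1))\sqrt N,\qquad Y^2=o(\sqrt N),\qquad \tr G^{-1}=n+(2+o(1))\sqrt N.
\]
The last relation and \eqref{eq:noeps} prove the formula for $\D_{\min}$.

\emph{The variance.} Let $\nu$ be the smallest eigenvalue of $B_+$, with unit eigenvector $z$. Since $\|z^\dagger E\|=\sqrt\nu$, we have $Y\ge\nu^{-1/2}-\nu^{1/2}\|W\|$. Thus $1/\nu\le\max(2\|W\|,4Y^2)=o(\sqrt N)$.

By \eqref{eq:SM} and interlacing, the largest eigenvalue of $G^{-1}$ is $(1+o(1))\sqrt N$, and all the others are at most $1/\nu$. For those others, \eqref{eq:excess} gives
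\[
\sum(1/\lambda_k-1)^2\le\nu^{-1}(\tr G^{-1}-n)=o(N).
\]
They therefore contribute $(2+o(1))N$ to $\tr G^{-2}$. Hence $F_2=(3+o(1))N$, and \eqref{eq:DV} completes the proof.\qed

\subsection{Results Needed for Theorems \ref{thm:sparse} and \ref{thm:discrete}}
Let $M=2q$, where $q\ge2$ is an integer. Rescale time and frequency by $\tau=4qt/T$ and $\xi=\ell/(4q)$, so that $e^{\jj\ell\omega_0t}=e(\xi\tau)$. Given integers $r_1,\dots,r_q$, put
\[
\xi_x=\frac{2x-1}{4q}+r_x,\qquad \Xi^0=\{\pm\xi_x:1\le x\le q\},\qquad v(\tau)=M^{-1/2}\big(e(\xi\tau)\big)_{\xi\in\Xi^0}.
\]
Modulo one, $\Xi^0$ consists of the $M$ odd multiples of $1/(2M)$. Hence $v(\tau+M)=-v(\tau)$, and for each $\tau_0$ the vectors $v(\tau_0+g)$, $g=0,\dots,M-1$, form an orthonormal basis. Let $F_1^0$ denote the value of $F_1$ for the support $\Xi^0$. Since $|\Xi^0|=M$, we have $F_1^0=\tr(B+\epsilon I)^{-1}$, where $B$ now denotes the Gram matrix of $v(\tau_1),\dots,v(\tau_M)$.

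For integers $1\le b,d\le q/2$, form $\Xi$ from $\Xi^0$ by inserting $\pm(\xi_x+1)$ for $x\le b$ and deleting $\pm\xi_{q+1-x}$ for $x\le d$. The signal will have the $N=q+b-d$ harmonics $4q|\xi|$, $\xi\in\Xi$. The quantities $F_1$ and $F_2$ refer to this support.

\begin{lemma}\label{lem:family}
The following hold, whether times are arbitrary or restricted to $\tau\in\frac12\mathbb Z$.
\begin{enumerate}
\item[(i)] $F_{1,\min}\le M+2bs$.
\item[(ii)] $F_{2,\min}\le12M+2\max(b-d,0)s^2$.
\item[(iii)] Every design has $F_1^0\le F_1+2ds$.
\item[(iv)] Every design has $F_2\ge2b\big(\epsilon+\frac2M\sum_i\sin^2\pi(\tau_i-\tau_0)\big)^{-2}$ for every real $\tau_0$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) Sample at $0,1,\dots,M-1$. The entry of $G$ at $(\xi,\xi')$ is one if $\xi-\xi'\in\mathbb Z$ and zero otherwise. So $G$ has $2b$ zero eigenvalues, and its other eigenvalues, at most $M$ in number, equal $1$ or $2$.

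(ii) Sample at $2m$ and $2m+\frac12$ for $0\le m<q$. Then $G$ splits into blocks according to the class of $\xi$ modulo $\frac12$. Each block is the Gram matrix of the vectors $(1,e(\xi/2))/\sqrt2$ of its class. The classes of $\Xi^0$ are the pairs $\{\xi_x,-\xi_{q+1-x}\}$. Such a pair differs by an odd multiple of $\frac12$, so its inner product has modulus $1/\sqrt2$. The vectors of $\xi$ and $\xi\pm1$ are orthogonal. Thus every nonzero eigenvalue is at least $1-1/\sqrt2>12^{-1/2}$. There is one zero eigenvalue for each class with three elements, and there are $2\max(b-d,0)$ such classes.

(iii) The matrices $G$ for $\Xi$ and $\Xi^0$ share a principal submatrix $G'$ of size $M-2d$. By Cauchy interlacing, $F_1\ge\tr(G'+\epsilon I)^{-1}\ge F_1^0-2ds$.

(iv) The functions $e(\xi_x\tau)(1-e(\tau-\tau_0))/\sqrt2$ for $x\le b$, together with their conjugates, are $2b$ orthonormal polynomials with frequencies in $\Xi$. Each has squared modulus $2\sin^2\pi(\tau-\tau_0)$. Sum Jensen's inequality $f^\dagger(G+\epsilon I)^{-2}f\ge(f^\dagger Gf+\epsilon)^{-2}$ over their coefficient vectors $f$.
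\end{proof}

\subsection{Proof of Theorem \ref{thm:sparse} (Section \ref{sec:sparse})}\label{app:sparse}
Take $q=N$ large and $b=d=1$. Let $R$ be the largest odd integer with $R^3\le\sqrt M/\log M$, and choose the noise level so that $s=R\sqrt M$.

For an integer $m\ge2$, the function $\psi_m(x)=\sin(\pi mx)/(m\sin\pi x)$ satisfies
\begin{equation}\label{eq:dir}
|\psi_m(x)|\le\frac1{2m|x|_1},\qquad |\psi_m(x)|\le1-\tfrac12\min(1,m|x|_1)^2.
\end{equation}
The first bound is immediate, and it implies the second when $m|x|_1\ge1$. If $|x|\le1/m$, then $\psi_m(x)\ge0$ is the average of $\cos2\pi hx$ over $h=-\frac{m-1}2,\dots,\frac{m-1}2$. The second bound then follows from $1-\cos2\pi hx\ge8h^2x^2$.

\subsubsection{Choice of the support}
Put $K(\tau)=\frac1q\sum_x\cos2\pi\xi_x\tau$, so that $B=(K(\tau_i-\tau_{i'}))_{i,i'}$. Let $n_k$ be the number of ordered pairs in $\Xi^0$ with $\xi-\xi'=k/M$. We claim that integers $|r_x|\le(R-1)/2$ can be chosen so that
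\begin{align}
|K(\tau)-\psi_{MR}(\tau/M)|&\le C\sqrt{(\log M)/M}&&\text{for all real }\tau,\label{eq:flat}\\
n_k&\ge M/(4R)&&\text{for }|k|\le MR/2,\ M\nmid k.\label{eq:diff}
\end{align}
Choose the $r_x$ independently and uniformly. From each residue class of half-integers modulo $M$, the set $M\Xi^0$ then contains a uniformly random one of the $R$ representatives in $(-MR/2,MR/2)$. So $\mathbb EK(\tau)=\psi_{MR}(\tau/M)$. Both $K$ and $\mathbb EK$ are $2M$-periodic and $\pi R$-Lipschitz. Hoeffding's inequality on a net of spacing $1/M$ gives \eqref{eq:flat} with probability tending to one.

For \eqref{eq:diff}, the representatives of the classes $a$ and $a+k$ are independent unless $2a+k\equiv0\pmod M$. This excludes at most two classes. For every other class they differ by exactly $k$ with probability at least $\lfloor R/2\rfloor/R^2\ge1/(3R)$. Thus $\mathbb En_k\ge(M-2)/(3R)$. Changing one $r_x$ changes $n_k$ by at most four. The bounded differences inequality \cite{McD} bounds the failure probability for each $k$ by $\exp(-cM/R^2)$, and a union bound proves the claim.

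Fix such a choice. All harmonics are at most $M(R+2)<N^{7/6}$.

\subsubsection{A small mean forces the samples onto a grid}
Fix a design with $\D\le\D_{\min}+\ps/2$, that is, $F_1\le F_{1,\min}+s$. Lemma \ref{lem:family}(i) and (iii) give $F_1^0\le M+5s$. Put $A=(B+\epsilon I)/(1+\epsilon)$, which has unit diagonal. Define the \emph{cost} of sample $i$ to be $\kappa_i=(A^{-1})_{ii}-1$. Then
\begin{equation}\label{eq:cost}
\frac1{1+\kappa_i}=\min\{z^\dagger Az:z_i=1\},\qquad \kappa_i\ge0,\qquad \sum_i\kappa_i=(1+\epsilon)F_1^0-M\le7s.
\end{equation}
Call sample $i$ \emph{isolated} if $|\tau_i-\tau_{i'}|_M\ge1/(10R)$ for all $i'\ne i$. Since $|\xi_x|<R/2$, a sample that is not isolated has $|A_{ii'}|\ge\cos(\pi/10)/(1+\epsilon)>0.9$ for some $i'\ne i$. Its cost is then at least one. So at most $7s$ samples are not isolated.

Given an offset $\tau_0$, write
\[
u_i=R\,|\tau_i-\tau_0|_1,\qquad Z(\tau_0)=\sum_i\min(1,u_i)^2.
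\]
For a set $J$ of samples, let $A_J$ and $B_J$ be the corresponding principal submatrices.

\begin{lemma}\label{lem:fejer}
If $|J|\ge M/2$, then some $\tau_0$ satisfies $Z(\tau_0)\le C(\|B_J\|s+M-|J|)$.
\end{lemma}
\begin{proof}
By \eqref{eq:cost}, deleting samples cannot increase the remaining costs. Hence $\tr A_J^{-1}-|J|\le7s$, and \eqref{eq:excess} gives $\|B_J-I\|_F^2\le C\|B_J\|s$. Put $p_k=\sum_{i\in J}e(k\tau_i/M)$. Then $\tr B_J^2=M^{-2}\sum_kn_k|p_k|^2$ and $n_0=M$. So
\[
\frac1{M^2}\sum_{k\ne0}n_k|p_k|^2=\|B_J-I\|_F^2+|J|-\frac{|J|^2}M\le U:=C\|B_J\|s+M-|J|.
\]
Let $m=(R-1)/2$. By \eqref{eq:diff} and the formula for the Fej\'er kernel,
\begin{align*}
4MRU&\ge\sum_{|k|<Mm,\ M\nmid k}\Big(1-\frac{|k|}{Mm}\Big)|p_k|^2\\
&=\sum_{i,i'\in J}\Big[Mm\,\psi_{Mm}\Big(\frac{\tau_i-\tau_{i'}}M\Big)^2-m\,\psi_m(\tau_i-\tau_{i'})^2\Big]\\
&\ge m\sum_{i,i'\in J}\big[1-\psi_m(\tau_i-\tau_{i'})^2\big].
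\end{align*}
In the last step we kept only the diagonal terms of the first kernel and used $M|J|\ge|J|^2$. By \eqref{eq:dir}, $\sum_{i,i'\in J}\min(1,R|\tau_i-\tau_{i'}|_1)^2\le CMU$. Take $\tau_0=\tau_{i'}$ for the index $i'$ with the smallest inner sum. The samples outside $J$ add at most $M-|J|$ to $Z(\tau_0)$.
\end{proof}

Let $J(\tau_0)$ be the set of isolated samples with $u_i<1/20$. Translate time so that $\tau_0=0$, and let $g_i$ be an integer nearest to $\tau_i$. The $g_i$ with $i\in J(\tau_0)$ are distinct modulo $M$, so their vectors $v(g_i)$ are orthonormal. Following Duffin and Eachus \cite{DE}, expand $e(\xi(\tau_i-g_i))$ in a power series. For any coefficients $z_i$, with sums over $i\in J(\tau_0)$, this gives
\begin{equation}\label{eq:kadec}
\Big\|\sum_iz_i\big(v(\tau_i)-v(g_i)\big)\Big\|\le\sum_{k\ge1}\frac{\pi^k}{k!}\Big(\sum_i|z_i|^2u_i^{2k}\Big)^{1/2}\le4\Big(\sum_i|z_i|^2u_i^2\Big)^{1/2}.
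\end{equation}
In particular, $\|B_{J(\tau_0)}\|\le(1+\frac4{20})^2<2$.

\begin{lemma}\label{lem:far}
Suppose $Z(\tau_0)\le Z$, where $s\le Z\le M/(\log M)^2$. Then every sample $y$ with $u_y\ge1/20$ has
\[
\kappa_y\ge c\min\Big(u_y^2,\ \frac{M}{Z\log M}\Big).
\]
\end{lemma}
\begin{proof}
Keep $\tau_0=0$ and write $J=J(\tau_0)$. Then $y\notin J$ and $M-|J|\le7s+400Z\le CZ$. Expand $v(\tau_y)=\sum_gc_gv(g)$, where $c_g=K(\tau_y-g)$ and $g$ runs over the residues modulo $M$. Each product $c_gv(g)$ is independent of the representative. For $g\not\equiv g_y$, the bounds \eqref{eq:dir} and \eqref{eq:flat} give
\[
c_g^2\le\frac2{R^2|g-g_y|_M^2}+\frac{C\log M}M.
\]
Approximate $v(\tau_y)$ by $\sum c_{g_i}v(\tau_i)$, summed over the $i\in J$ with $g_i\not\equiv g_y$. The error consists of the term $g=g_y$, at most $M-|J|$ other omitted terms, and the displacement controlled by \eqref{eq:kadec}. Since $\sum_{i\in J}u_i^2\le Z$, the norm of the error is at most $h+\zeta$, where
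\[
h=\Big|\psi_{MR}\Big(\frac{\tau_y-g_y}M\Big)\Big|,\qquad \zeta^2=C\Big(\frac1{R^2}+\frac{Z\log M}M\Big).
\]
Because $\sum_gc_g^2=1$, the minimum in \eqref{eq:cost} gives
\begin{equation}\label{eq:approx}
\frac1{1+\kappa_y}\le(h+\zeta)^2+2\epsilon.
\end{equation}
By \eqref{eq:dir}, $h\le1-1/800$, while $\zeta$ and $\epsilon$ tend to zero. Hence $\kappa_y\ge c(1+\kappa_y)$. We also have $h\le1/(2u_y)$ and $\epsilon\le R^{-2}\le u_y^{-2}$. So the right side of \eqref{eq:approx} is at most $C(u_y^{-2}+Z(\log M)/M)$, and the lemma follows.
\end{proof}

\subsubsection{Completion of the proof}
We apply each of the two lemmas twice. The large sieve \cite{MV} states that $\sum_i|f(x_i)|^2\le(m+1/\Delta)\int_0^1|f|^2$ if the frequencies of $f$ lie among $m$ consecutive integers and the $x_i$ are $\Delta$-separated modulo one. Use it for the set $J$ of isolated samples, with $x_i=\tau_i/M$, $m=MR$ and $\Delta=1/(10MR)$. This gives $\|B_J\|\le11R$.

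Lemma \ref{lem:fejer} provides an offset $\tau_0$ with $Z(\tau_0)\le CRs\le CM^{5/6}$. By Lemma \ref{lem:far}, every sample with $u_y\ge1/20$ has cost at least $c$. Therefore $M-|J(\tau_0)|\le Cs$, by \eqref{eq:cost}.

Now apply Lemma \ref{lem:fejer} to $J(\tau_0)$, whose Gram matrix has norm below two. We obtain a new offset $\tau_0'$ with $Z(\tau_0')\le Cs$. Let the $u_i$ refer to this offset. The choice of $R$ ensures that $M/(s\log M)\ge R^2\ge u_y^2$. So Lemma \ref{lem:far} gives $\kappa_y\ge cu_y^2$ whenever $u_y\ge1$. It follows that $\sum_iu_i^2\le Z(\tau_0')+C\sum_i\kappa_i\le Cs$, and hence
\[
\frac2M\sum_i\sin^2\pi(\tau_i-\tau_0')\le\frac{Cs}{MR^2}=\frac Cs.
\]
Lemma \ref{lem:family}(iv) gives $F_2\ge cs^2=cR^2M$, while Lemma \ref{lem:family}(ii) gives $F_{2,\min}\le12M$. Since $R^2\ge cN^{1/3}(\log N)^{-2/3}$, the theorem follows.\qed

\subsection{Proof of Theorem \ref{thm:discrete} (Section \ref{sec:discrete})}\label{app:discrete}
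Here $T=8q$, so the available times are $\tau=t/2\in\frac12\mathbb Z$, and harmonics matter only modulo $8q$. The elements of $4q\Xi$ are odd and distinct modulo $8q$. They can therefore be reduced to a set $\pm\cL$ with $\max\cL<T/2$.

\emph{Choice of $\Xi^0$.} Let $\chi$ be the even real primitive character modulo $8q$. It is the product of the Legendre symbol modulo $q$ and one of the two primitive characters modulo $8$. In either case $\chi(\ell+4q)=-\chi(\ell)$. The set
\[
\{\ell\bmod 8q:\chi(\ell)=1\}\cup\{q,-q\}
\]
is symmetric, and it contains exactly one of $\ell$ and $\ell+4q$ for each odd $\ell$. So it equals $4q\Xi^0$ modulo $8q$ for suitable $r_x\in\{0,1\}$.

For odd $t$, the substitution $\ell\mapsto\ell+4q$ shows that
\[
\sum_{\chi(\ell)=1}e\Big(\frac{\ell t}{8q}\Big)=\frac12\sum_{\ell\bmod 8q}\chi(\ell)\,e\Big(\frac{\ell t}{8q}\Big).
\]
The last sum is a Gauss sum of a primitive character, so its modulus is $0$ or $\sqrt{8q}$ \cite[Chapter 9]{Dav}. The integer times and the half-integer times each give an orthonormal basis, up to signs. We have shown that all inner products between these two bases have modulus at most $\mu=(\sqrt M+2)/M$. We take $q$ so large that $M\mu^2\le1+\delta$.

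\emph{Choice of $b$ and $d$.} Put $a=|N-q|$ and $m=\lfloor\delta q/s\rfloor$.
\begin{itemize}
\item If $N\le q$, take $b=m$ and $d=m+a$. Here $\Gamma=q/(a+1)$, so $m\ge a+1$.
\item If $N>q$, take $b=m+a$ and $d=m$. Here $\Gamma=\sqrt{q/a}\ge1$, so $m\ge\lfloor\sqrt{qa}\rfloor\ge a\ge1$ and $2as^2\le M$.
\end{itemize}
In both cases $N=q+b-d$ and $\delta q/(2s)\le b,d\le2\delta q/s\le q/2$. Lemma \ref{lem:family}(i) and (ii) give
\[
F_{1,\min}\le(1+2\delta)M,\qquad F_{2,\min}\le13M.
\]
Fix a design with $F_1\le\gamma F_{1,\min}$. By Lemma \ref{lem:family}(iii),
\begin{equation}\label{eq:F0}
F_1^0\le\gamma(1+2\delta)M+2\delta M\le(2-4\delta)M.
\end{equation}

\emph{Almost all times have the same parity.} Discard samples until no vector $v(\tau_i)$ is repeated up to sign, keeping one copy of each. Let $h$ be the number discarded. Then $B$ has at least $h$ zero eigenvalues, so $h\le2M/s$ by \eqref{eq:F0}.

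Suppose $k$ of the remaining vectors come from one basis, and $M-h-k\ge k$ from the other. We claim that $k\le4M/(\delta s)$, and may assume $k\ge1$. Let $\alpha_1,\dots,\alpha_k$ be the singular values of the matrix of inner products between the two groups. The Gram matrix of the remaining vectors has $1\pm\alpha_1,\dots,1\pm\alpha_k$ among its eigenvalues. Exactly $k+h$ vectors of the second basis are unused, so Parseval's identity gives
\[
\sum_{i=1}^k(1-\alpha_i^2)\le k(k+h)\mu^2.
\]
By interlacing and convexity,
\[
F_1^0\ge\sum_{i=1}^k\frac{2(1+\epsilon)}{(1+\epsilon)^2-\alpha_i^2}\ge\sum_{i=1}^k\frac2{1-\alpha_i^2+2\epsilon}\ge\frac{2k}{(k+h)\mu^2+2/s}.
\]
Combining this with \eqref{eq:F0},
\[
k\le(1-2\delta)\Big((1+\delta)(k+h)+\frac{2M}s\Big)\le(1-\delta)k+\frac{4M}s,
\]
which proves the claim.

\emph{The variance.} For some $\tau_0\in\{0,\frac12\}$, all but at most $k+h\le5M/(\delta s)$ of the samples lie in $\tau_0+\mathbb Z$. Lemma \ref{lem:family}(iv) now gives
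\[
F_2\ge2b\Big(\frac1s+\frac{10}{\delta s}\Big)^{-2}\ge\frac{\delta M}{2s}\cdot\frac{\delta^2s^2}{121}=\frac{\delta^3sM}{242}.
\]
Dividing by $F_{2,\min}\le13M$ proves the theorem.\qed

\end{document}
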